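\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conf}{conf}

\title{The complexity of nearest neighbor cluster trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The most direct estimate of the cluster tree of a density is the cluster tree of its $k$-nearest neighbor ($k$-NN) density estimate. Graph-based procedures are used instead, because no efficient way to compute this tree is known. We determine how hard it is to compute.

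Our first result is that deciding whether the tree has one leaf or two is PSPACE-hard, even after pruning by 99\% of its height. Our second result gives the cost of approximation. For $n$ points in $\R^d$, finding the radii at which clusters merge to within a factor $1+\eps$ has complexity $e^{\Theta(H)}$, where
$$H\approx \ln n+d\ln\Bigl(1+\frac{\ln n}{\eps d}\Bigr).$$
A new algorithm attains this bound. The matching lower bounds are unconditional for the size of the tree and for memory, and assume the exponential time hypothesis (ETH) for time. Our third result is a gap between density estimation and clustering. Under Gap-ETH there are densities, in growing dimension, for which the $k$-NN estimate is uniformly consistent, yet no polynomial-time procedure of any kind estimates the cluster tree.
\end{abstract}

\section{Introduction}
The connected components (CCs) of the level sets $\{f\ge\lambda\}$ of a density $f$ form its \emph{cluster tree} \cite{H81}. Given a sample, an obvious estimator is the cluster tree of the $k$-NN density estimate $f_n$. We call it the \emph{plug-in tree}. Its statistical analysis is immediate: if $f_n$ is uniformly close to $f$, then any two points merge at nearly the same height in the two trees.

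The difficulty is computational. Wong and Lane \cite{WL83} replaced the plug-in tree by a graph on the sample, and later work followed them. Kpotufe and von Luxburg \cite{KL11} point to the lack of an algorithm for the plug-in tree. They show that, for H\"older densities and large samples, a pruned $k$-NN graph recovers the salient clusters and no spurious ones. This leaves two questions. Can the plug-in tree be computed efficiently, at least after pruning? If not, is there an efficient substitute that succeeds whenever the density estimate does? We answer both.

Our first contribution is to show that pruning does not make the problem tractable. The level sets of a $k$-NN density estimate can encode any polynomial-space computation. The outcome decides whether $f_n$ has one cluster or two, and the two clusters persist through almost the whole height of the tree (Theorem \ref{thm:pspace}).

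Our second contribution is to find the complexity of approximating the tree, up to a constant factor in the exponent, jointly in the sample size, the dimension and the accuracy (Theorems \ref{thm:upper} and \ref{thm:lower}). For accuracy equal to a small fixed fraction of $\sup f_n$, the answer is $(n\ln^d n)^{\Theta(1)}$. Polynomial time is thus possible up to dimension $O(\ln n/\ln\ln n)$ and, under ETH, no further. For a fixed relative accuracy $\eps$ in the $k$-NN \emph{radius}, time $n^{O(1/\eps)}$ suffices in every dimension, and this is also optimal.

These are worst-case statements, and one may hope that a good density estimate is easier to handle. Our third contribution examines this hope (Theorem \ref{thm:stat}). It is justified when the relative error of $f_n$ is polynomially small in $d$. It fails when that error merely tends to zero. In that case the plug-in tree can be correct while every polynomial-time algorithm is wrong on the same samples.

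\subsection{Related work}
Finite sample guarantees for graph-based estimators are given in \cite{CD10,KL11,CDKL14}. These papers, and also \cite{SST17}, name the difficulty of computing plug-in clusters as a reason for using graphs. None gives a hardness result. Measuring error by merge heights is due to \cite{EBW15}.

A level set of $f_n$ is the set of points covered by at least $k$ out of $n$ equal balls. The moving window kernel estimate has the same level sets, and in computational topology they are called \emph{multicovers}. They can be computed exactly in time $n^{O(d)}$ \cite{EO21,CKLO23}. Sparse $(1+\eps)$-approximations have size linear in $n$, with constants at least exponential in $d$ \cite{BDK23,A25}. Constant-factor approximations of polynomial size are studied in \cite{LM24}. We know of no earlier hardness result for the connectivity of multicovers.

More is known about the highest point of the tree. Finding a densest ball, or a smallest ball with $k$ points, is NP-hard \cite{BES02,S15}, and coresets give approximation schemes \cite{BHI02,BC03}. Mode finding for kernel estimates is treated in \cite{LLMPT19,LMW23}. Majumdar \cite{M26} studies the complexity of level set clustering when the input is a polynomial instead of a sample.

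Our algorithm combines three known ideas: coresets for enclosing balls \cite{BC03} (applied to unions of balls in \cite{KS13}), randomized rounding to a grid (which gives a similar logarithmic expression for inner product sketches in \cite{AK17}), and edges defined by shared neighbors \cite{JP73,HS24}. For constant accuracy in density, coresets alone give time $n^{O(d)}$ and a plain grid gives $d^{O(d)}n^{O(1)}$. The combination gives $(\ln n)^{O(d)}n^{O(1)}$.

Our lower bounds pass through the reconfiguration of constraint systems. That such problems can simulate space-bounded machines is well known \cite{HD05,GKMP09,BGS21}, as is the use of undirected configuration graphs \cite{LP82}. We prove the version we need. The new step is to realize these systems by $k$-NN level sets with optimal dimension and gap.

\section{Preliminaries}
Let $\X$ be a list of $n\ge2$ points in $\R^d$, with repetitions allowed. Balls are closed, and $v_d$ is the volume of the unit ball.

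\begin{definition}[$k$-NN radius and density estimate]
Let $r_k(x)$ be the least $r$ such that $B(x,r)$ contains $k$ points of $\X$. Put
$$f_n(x)=\frac{k}{n\,v_d\,r_k(x)^d},\qquad F_n=\sup_x f_n(x).$$
\end{definition}

The level sets of $f_n$ are the sets
\begin{equation}\label{eq:L}
L(r)=\{x:r_k(x)\le r\}=\bigcup_{S\subset\X,\ |S|=k}K_S(r),\qquad K_S(r)=\bigcap_{y\in S}B(y,r).
\end{equation}
Each $K_S(r)$ is compact and convex.

\subsection{Cluster tree and pruning}
\begin{definition}[Merge height and merge radius]
For a function $g$, the merge height $\lambda_g(x,x')$ is the supremum, over paths from $x$ to $x'$, of the infimum of $g$ on the path. The merge radius $\rho(x,x')$ is the least $r$ for which $x$ and $x'$ lie in one CC of $L(r)$. Thus $\lambda_{f_n}=k/(nv_d\rho^d)$.
\end{definition}

We use the pruning rule of \cite{KL11}, with parameter $\tilde\eps$. At a level $\lambda>\tilde\eps$, two CCs are identified if they lie in one CC at level $\lambda-\tilde\eps$. At levels $\lambda\le\tilde\eps$, all CCs are identified.

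For finer statements we measure accuracy by radius. A factor $1+\eps$ in radius is a factor $(1+\eps)^d$ in density, so constant accuracy in density corresponds to $\eps$ of order $1/d$.

\begin{definition}[$\eps$-leaves and the merge problem]
The number of $\eps$-leaves of the plug-in tree is the largest size of a subset of $\R^d$ whose distinct points satisfy $\rho(x,x')>(1+\eps)\max\{r_k(x),r_k(x')\}$.

In the problem {\sc Merge}$(\eps)$ we are given $\X$, $k$, $r$ and two sample points $x,x'$. We must answer yes if $\rho(x,x')\le r$, and no if $\rho(x,x')>(1+\eps)r$.
\end{definition}

Throughout, $0<\eps\le1$, and
$$\ell=\lceil\ln n\rceil,\qquad H=H(n,d,\eps)=\ell+d\ln\Bigl(1+\frac{\ell}{\eps d}\Bigr).$$
In statements about time and memory, the input numbers are rational, and $d$, $1/\eps$ and the bit lengths are at most $n$. Memory means bits of working storage, the input being read-only.

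\section{Algorithm}
The algorithm is single linkage on an enlarged set of points $\Net\supset\X$. The set $\Net$ is designed so that \emph{every} subset of the sample has a nearly optimal enclosing ball centered in $\Net$. It does not depend on $k$.

Call $\sum_{i\le j}i\,y_i/\sum_{i\le j}i$ the \emph{weighted mean} of the sequence $y_1,\dots,y_j$. For $z,z'\in\R^d$, let $r_k(z,z')$ be the least $r$ such that $B(z,r)\cap B(z',r)$ contains $k$ sample points.

\begin{algorithm}[h]
\caption{Approximate plug-in tree}\label{alg}
\begin{algorithmic}
\STATE Given: $\X$, $k$, $\eps$. Set $t=\min\{1,\max\{\eps,\ell/d\}\}$.
\STATE $\Net\leftarrow$ the weighted means of all sequences of at most $3/t+1$ sample points.
\IF{$t>\eps$}
\FOR{each such mean $x$ and each nonzero distance $\Delta$ between sample points}
\STATE Let $s$ be the power of two with $\eps\Delta/(8\sqrt\ell)<s\le\eps\Delta/(4\sqrt\ell)$.
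\STATE Add to $\Net$ the points of $s\mathbb Z^d$ within distance $3\Delta\sqrt{\ell/d}$ of $x$.
\ENDFOR
\ENDIF
\STATE Let $G(r)$ have vertices $\{z\in\Net:r_k(z)\le r\}$, and an edge $zz'$ whenever $r_k(z,z')\le r$.
\STATE Return the tree formed by the CCs of $\{G(r)\}_{r\ge0}$.
\end{algorithmic}
\end{algorithm}

We write $\hat\rho(z,z')$ for the least $r$ at which $z$ and $z'$ are connected in $G(r)$.

\section{Results Overview}
Some of the lower bounds use one of the following standard hypotheses.
\begin{enumerate}
\item[(A.1)] ETH \cite{IP01}: for some $\delta>0$, no deterministic algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.
\item[(A.2)] Randomized Gap-ETH \cite{D16,MR17}: there are constants $\gamma_0>0$ and $D$ with the following property. Among 3-CNF formulas on $N$ variables, each occurring in between $1$ and $D$ clauses, no randomized $2^{o(N)}$-time algorithm distinguishes with probability $2/3$ the satisfiable ones from those where every assignment violates at least a $\gamma_0$ fraction of the clauses.
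\end{enumerate}

The first theorem needs neither. It says that hardness survives almost any setting of the pruning parameter.

\begin{theorem}\label{thm:pspace}
Deciding whether a given level set of a $k$-NN density estimate is connected is PSPACE-complete. Moreover, it is PSPACE-hard to distinguish the following two cases, given $\X$ and $k$.
\begin{enumerate}[(a)]
\item For every $\tilde\eps\in[0.01F_n,\,0.99F_n]$, the pruned plug-in tree has exactly one leaf.
\item For every $\tilde\eps\in[0.01F_n,\,0.99F_n]$, the pruned plug-in tree has exactly two leaves.
\end{enumerate}
\end{theorem}

The next two theorems show that the single quantity $H$ governs the size of the tree, the time needed to compute it, and the memory needed to answer one question about it.

\begin{theorem}[Upper bounds]\label{thm:upper}
For all $\X$, $k$ and $\eps$:
\begin{enumerate}[(a)]
\item The plug-in tree has at most $e^{O(H)}$ $\eps$-leaves.
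\item {\sc Merge}$(\eps)$ can be solved with $O(H)$ bits of memory.
\item Algorithm \ref{alg} runs in time $e^{O(H)}$, and $\rho\le\hat\rho\le(1+\eps)\rho$ on all pairs of points of $\Net$. Every $x\in\R^d$ is joined to a point of $\Net$ inside $L((1+\eps)r_k(x))$, so no cluster is missed.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
There are constants $c,C>0$ with the following property. Let $d(n)$ and $1/\eps(n)$ be integers computable from $n$ with $\ln n$ bits of memory. Write $H(n)=H(n,d(n),\eps(n))$. Suppose that for all large $n$,
$$d(n)\le n^c,\qquad 1/\eps(n)\le n^c,\qquad C\ln n\le H(n)\le 2H(n-1).$$
Then, for samples of $n$ points in $\R^{d(n)}$ and $\eps=\eps(n)$:
\begin{enumerate}[(a)]
\item For all large $n$, some plug-in tree has at least $e^{cH}$ $\eps$-leaves.
\item Every deterministic algorithm for {\sc Merge}$(\eps)$ needs $cH$ bits of memory for infinitely many $n$.
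\item Under (A.1), every such algorithm needs time $e^{cH}$ for infinitely many $n$.
\end{enumerate}
The constants are absolute, except that in (c) they depend on the $\delta$ of (A.1).
\end{theorem}

When $H<C\ln n$, Algorithm \ref{alg} already runs in polynomial time. For small fixed $\eps$ and $d\ge\ell/\eps$, the complexity is $n^{\Theta(1/\eps)}$. For large fixed $d$ and $\eps$ a small negative power of $n$, it is $n^{\Theta(d)}$, so the exponent of the exact algorithms \cite{EO21,CKLO23} has the right order. The case closest to the pruning of \cite{KL11} lies in between.

\begin{corollary}[Constant accuracy in density]\label{cor}
Fix $0<\eta\le0.05$. The merge heights of $f_n$ between sample points can be computed to within $\eta F_n$ in time $(n\ln^d n)^{O(1)}$. Under (A.1), time $(n\ln^d n)^{\Omega(1)}$ is necessary whenever $d(n)$ and $\eps=1/d$ satisfy the conditions of Theorem \ref{thm:lower}.
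\end{corollary}
\begin{proof}
For $\eps$ of order $1/d$ we have $H=\Theta(\ln n+d\ln\ln n)$. The upper bound is Theorem \ref{thm:upper} with $\eps=\eta/d$, since $(1+\eta/d)^{-d}\ge1-\eta$. For the lower bound take $\eps=1/d$. The hard instances have $r\le(1+\eps)\min r_k$ (Lemma \ref{lem:sim}), so the density level $\lambda$ that corresponds to $r$ is at least $F_n/e$. The merge height is either at least $\lambda$ or at most $\lambda/2$. These two bounds differ by more than $2\eta F_n$.
\end{proof}

We turn to the statistical problem. Now $\X$ is drawn i.i.d.\ from a density $f$ with $F=\sup f<\infty$, and the goal is to estimate $\lambda_f$ on all pairs of sample points. The plug-in tree does so with error at most $\norm{f_n-f}_\infty$.

\begin{theorem}[Density estimation versus clustering]\label{thm:stat}
\leavevmode
\begin{enumerate}[(a)]
\item Fix $a>0$. Let $\eta=d^{-a}$ and $k\ge C_0\eta^{-2}d\ln n$, where $C_0$ is an absolute constant. With probability at least $1-1/n$, the following implication holds. If $\norm{f_n-f}_\infty\le\eta F$, then Algorithm \ref{alg} with $\eps=\eta/d$ runs in time $n^{O_a(1)}$ and estimates $\lambda_f$ with error at most $3\eta F$.
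\item There is a family of triples $(f,n,k)$, where $f$ is a compactly supported Lipschitz density on $\R^d$ and $d\to\infty$, such that $\norm{f_n-f}_\infty/F\to0$ in probability, uniformly over the family. Under (A.2), no randomized algorithm running in time polynomial in $n$ estimates $\lambda_f$ with error less than $F/3$, with probability $3/4$, on all members with large $d$.
\end{enumerate}
\end{theorem}

Part (a) makes no smoothness assumption. Part (b) applies to all algorithms, whether or not they use $f_n$. It is compatible with the guarantees of \cite{CD10,KL11}, which require larger samples on these densities.

Two questions remain open. The relative error in (b) is $O(1/\ln\ln d)$, and we do not locate the threshold between this rate and $d^{-a}$. Also, Theorem \ref{thm:lower} takes the worst case over $k$, and we do not determine the finer dependence on $k$.

\section{Analysis}
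Theorem \ref{thm:upper} follows from Lemma \ref{lem:net}. Theorems \ref{thm:pspace} and \ref{thm:lower} follow from Lemmas \ref{lem:geom} and \ref{lem:machine}, with two different choices of parameters. Theorem \ref{thm:stat} is proved in Section \ref{sec:stat}. Two calculations are left to the appendix.

\subsection{Enclosing All Subsets}
We start with a version of the coreset theorem of \cite{BC03} that has explicit weights. Its proof is in the appendix.

\begin{lemma}\label{lem:core}
Let $B(c,r)$ be the smallest ball containing a finite set $S$, and let $0<t\le1$. Some sequence of at most $3/t+1$ points of $S$ has a weighted mean $x$ with $S\subset B(x,(1+t)r)$ and $\norm{x-c}^2\le3tr^2$.
\end{lemma}

Each additional point in the sequence multiplies the number of candidates by $n$. Algorithm \ref{alg} switches to a grid at the accuracy where this stops being worthwhile. The grid can be coarse, because a random rounding error is nearly orthogonal to all of the $n$ directions that matter.

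\begin{lemma}[Net]\label{lem:net}
We have $|\Net|\le e^{O(H)}$. If a nonempty set $S\subset\X$ lies in a ball of radius $r$, then $S\subset B(z,(1+\eps)r)$ for some $z\in\Net$.
\end{lemma}
\begin{proof}
We may assume that $B(c,r)$ is the smallest ball containing $S$, and that $r>0$. There are at most $n^{3/t+2}$ weighted means.

Suppose $t=\eps$. Then Lemma \ref{lem:core} provides $z$. Either $\eps=1$, or $\ell\le\eps d$ and hence $H\ge(\ln2)\ell/\eps$. In both cases $|\Net|\le e^{O(H)}$.

Now suppose $t>\eps$. Then $t=\min\{1,\ell/d\}$, and $A=\ell/(\eps d)>1$. There are at most $n^5e^{3d}$ means and $n^2$ distances. Each ball searched by the algorithm has radius at most $24A\sqrt d$ grid spacings. Comparing volumes, it contains $(O(A))^d$ grid points. Again $|\Net|\le e^{O(H)}$.

Let $x$ be given by Lemma \ref{lem:core}, and let $\Delta$ be the diameter of $S$. Then $r\le\Delta\le2r$, so $s\le\eps r/(2\sqrt\ell)$. Round each coordinate of $c$ to one of the two nearest multiples of $s$, independently and without bias. Call the result $z=c+\zeta$. We always have
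$$\norm\zeta^2\le s^2d\le\eps r^2/4 .$$
For each $y\in S$, Hoeffding's inequality gives
$$\mathbb P\bigl(\ip{\zeta,c-y}>\eps r^2/2\bigr)\le\exp\bigl(-\eps^2r^2/(2s^2)\bigr)\le n^{-2}.$$
So some outcome satisfies $\norm{z-y}^2\le r^2(1+\eps+\eps/4)\le(1+\eps)^2r^2$ for all $y\in S$. Finally, $\norm{z-x}\le(\sqrt{3t}+\sqrt\eps/2)r\le3\Delta\sqrt{\ell/d}$, so $z\in\Net$.
\end{proof}

\subsubsection{Recovering the Tree}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
(c) If $r_k(z,z')\le r$, then $z$ and $z'$ lie in a common convex set $K_S(r)$. Hence $\rho\le\hat\rho$.

Conversely, let $z,z'\in\Net$ be connected in $L(r)$. By \eqref{eq:L} there are $k$-sets $S_0,\dots,S_p$ such that $z\in K_{S_0}(r)$, $z'\in K_{S_p}(r)$, and consecutive sets $K_{S_i}(r)$ intersect. Thus each $S_{i-1}\cup S_i$ lies in a ball of radius $r$. By Lemma \ref{lem:net} it lies in $B(z_i,(1+\eps)r)$ for some $z_i\in\Net$. Then $z,z_1,\dots,z_p,z'$ is a walk in $G((1+\eps)r)$.

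For $x\in\R^d$, apply Lemma \ref{lem:net} to the set $S$ of its $k$ nearest sample points. This gives $z(x)\in\Net$ such that $x$ and $z(x)$ both lie in $K_S((1+\eps)r_k(x))$. The running time is $|\Net|^2n^{O(1)}$, plus $e^{O(H)}$ for listing $\Net$.

(a) If $z(x)=z(x')$, then $\rho(x,x')\le(1+\eps)\max\{r_k(x),r_k(x')\}$. So there are at most $|\Net|$ $\eps$-leaves.

(b) It suffices to test connectivity in $G((1+\eps)r)$. A vertex can be named with $O(H)$ bits. The name lists the sample points that define $x$ and $\Delta$ and, for a grid point, its integer offset from the grid point nearest to $x$. This offset has norm $O(A\sqrt d)$. By concavity of the logarithm, its coordinates take $O(d\ln(1+A))$ bits in total. Validity of names and adjacency are decided by comparing sums and products of rationals, which takes $O(\ln n)$ further bits. Undirected connectivity can be decided in space logarithmic in the number of vertices \cite{R08}.
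\end{proof}

\subsection{Encoding Computations}
A \emph{system} has $m$ variables with values in $\{1,\dots,q\}$. A \emph{literal} is a pair $(i,a)$, meaning that variable $i$ has value $a$. The system lists \emph{forbidden sets} of one, two or three literals. These include all pairs that give one variable two values. A set of literals is \emph{consistent} if it contains no forbidden set, and a \emph{solution} is a consistent set of size $m$. The \emph{solution graph} joins solutions that differ in one variable. The system is \emph{closed} if every consistent set of size $m-1$ extends to a solution.

The next lemma realizes the solution graph by a level set. A distant sample point acts as a linear inequality on the center of the $k$-NN ball. Repeated points are inequalities that must hold. Single points stand for literals, and $k$ is chosen so that at most one variable is unassigned at a time.

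\begin{lemma}[Realization]\label{lem:geom}
Consider a closed system with $m\ge2$. Let $u_1,\dots,u_q$ be points in the unit ball of $\R^b$ whose squared distances are at least $\gamma\in(0,1]$. Let $d\ge m(b+1)+1$ and $R\ge1000m/\gamma$, and put
$$r_0=R+\frac{12m}R,\qquad r_1=R+\frac\gamma{25},\qquad\text{so that}\qquad \frac{r_1}{r_0}\ge1+\frac\gamma{40R}.$$
There is an explicit sample of $O((mq)^4)$ points in $\R^d$, a value of $k$, and a point $x_J\in L(r_0)$ for each solution $J$, such that:
\begin{enumerate}[(a)]
\item For every $r\in[r_0,r_1]$, the map $J\mapsto x_J$ induces a bijection between the CCs of the solution graph and the CCs of $L(r)$.
\item $r_k\ge R-m/R$ everywhere.
\end{enumerate}
Both statements remain true if each sample point is moved by at most $m/R$.
\end{lemma}
\begin{proof}
Use coordinates $x_0\in\R$ and $(\xi_i,\tau_i)\in\R^b\times\R$ for $i\le m$. Any remaining coordinates of the points we construct are zero. For a literal $v=(i,a)$ define the affine function
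$$\phi_v(x)=2\ip{\xi_i,u_a}-\tau_i-\norm{u_a}^2 .$$
If the solution $J$ gives variable $i$ the value $J(i)$, let $x_J$ have $x_0=0$, $\xi_i=u_{J(i)}$ and $\tau_i=\norm{u_{J(i)}}^2$. Then $\norm{x_J}^2\le2m$ and $\phi_v(x_J)=-\norm{u_{J(i)}-u_a}^2$. This is $0$ if $v\in J$, and at most $-\gamma$ otherwise. Consider the inequalities
\begin{align*}
\text{soft:}&\quad \phi_v\ge0\ \text{ for each literal }v;\\
\text{hard:}&\quad \sum_{v\in P}\phi_v\le-\gamma\ \text{ for each forbidden set }P,\qquad x_0\ge0,\qquad x_0\le0 .
\end{align*}
The point $x_J$ satisfies all hard inequalities, and the soft ones with $v\in J$. The linear parts have norm in $[1,3]$ for soft inequalities and in $[1,7]$ for hard ones.

Write each inequality as $\ip{\nu,x}\ge\beta$ with $\norm\nu=1$. Then $|\beta|\le3$. Its \emph{site} is the point $y=(R+\beta)\nu$. We have
$$\norm{x-y}^2=R^2-2R(\ip{\nu,x}-\beta)+\norm{x-\beta\nu}^2,\qquad \norm{x-y}\ge R+\beta-\ip{\nu,x}.$$
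Also $\norm{x_J-\beta\nu}^2\le22m$. So for any $y'$ within $m/R$ of $y$:
\begin{enumerate}[(i)]
\item if $x_J$ satisfies the inequality, then $\norm{x_J-y'}\le r_0$;
\item if $x\in\R^d$ and $\norm{x-y'}\le r_1$, then $\ip{\nu,x}\ge\beta-\gamma/20$.
\end{enumerate}

Place one sample point at each soft site and $mq+1$ sample points at each hard site. Let $k$ be the number of hard points plus $m-1$. A set of $k$ sample points omits at most $mq$ points. It therefore contains a point of every hard site, and it contains at least $m-1$ soft points. The sites of $x_0\ge0$ and $x_0\le0$ are $2R$ apart, which gives (b).

Fix $r\in[r_0,r_1]$. For $x\in L(r)$, let $I(x)$ be the set of literals whose sample point lies in $B(x,r)$. Then $|I(x)|\ge m-1$. Suppose $I(x)$ contained a forbidden set $P$. By (ii), the soft inequalities would give $\sum_{v\in P}\phi_v(x)\ge-9\gamma/20$, while the hard inequality for $P$ would give $\sum_{v\in P}\phi_v(x)\le-13\gamma/20$. So $I(x)$ is consistent.

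Since the system is closed, $I(x)$ extends to a solution. Any two extensions are adjacent, so $x$ determines a CC of the solution graph. For $x'\in L(r)$ close enough to $x$ we have $I(x')\subset I(x)$, and $x'$ determines the same CC. Hence this CC is constant on each CC of $L(r)$. By (i), $x_J\in L(r_0)$ and $I(x_J)=J$. Thus solutions in different CCs are mapped to different CCs of $L(r)$.

If $J$ and $J'$ are adjacent, then by (i) the balls of radius $r$ at $x_J$ and $x_{J'}$ share all hard points and $m-1$ soft points. So the segment from $x_J$ to $x_{J'}$ lies in $L(r)$. Finally, if $x\in L(r)$ and $J\supset I(x)$, then every sample point in $B(x,r)$ lies in $B(x_J,r)$. So the segment from $x$ to $x_J$ lies in $L(r)$. This proves (a).
\end{proof}

We will use two modifications that preserve the lemma. First, we may add any two points $x_J,x_{J'}$ to the sample and increase $k$ by two. A set of $k$ points then omits the same number of points as before, and the new points are within $r_0$ of every $x_{J''}$, so the proof is unchanged. Second, we may pad the sample with points at distance more than $2r_1$ from all others. This does not change $L(r)$ for $r\le r_1$.

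Next we turn machines into systems. A \emph{register machine} has a set $\Sigma$ of states and $p$ registers of $\kappa$ bits each. Each state $s$ addresses one register $j(s)$. For each pair $(s,w)$ there is at most one transition $(s,w)\to(s',w')$. It applies when the state is $s$ and register $j(s)$ holds $w$. It overwrites that register with $w'$ and moves to state $s'$. The \emph{configuration graph} is the undirected graph that joins each configuration to its successor. Since successors are unique, all trajectories in one CC end in the same cycle or the same halting configuration.

A Turing machine with a binary work tape and a fixed input is a register machine. The registers are blocks of the tape, and the states include the head positions.

\begin{lemma}[Simulation]\label{lem:machine}
For any register machine and any $q\ge4|\Sigma|2^\kappa$, there is an explicit closed system with $m=2p+2$ variables, and a map from configurations to solutions that induces a bijection between the CCs of the two graphs.
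\end{lemma}
\begin{proof}
Form a graph $\Gamma$ from $\Sigma$ by adding, for each transition $e:(s,w)\to(s',w')$, a path $s,e_1,e_2,e_3,s'$ with three new vertices. It has at most $q$ vertices. The variables come in twins: $Z,Z'$ range over $\Gamma$, and $Y_j,Y_j'$ range over $\{0,1\}^\kappa$ for $j\le p$. Unused values are forbidden. We require $Z$ and $Z'$ to be equal or adjacent. For each of $z=Z$ and $z=Z'$ we also require:
\begin{enumerate}[(i)]
\item if $z$ is $e_1$, $e_2$ or $e_3$, then $Y_{j(s)}$ and $Y'_{j(s)}$ each lie in $\{w\}$, $\{w,w'\}$ or $\{w'\}$ respectively;
\item $Y_j=Y'_j$, unless $z=e_2$ for a transition $e$ that addresses register $j$.
\end{enumerate}
Condition (i) is imposed by forbidden pairs and condition (ii) by forbidden triples. Giving a variable the value of its twin preserves consistency. In particular, the system is closed.

Map the configuration $(s,Y)$ to the solution with $Z=Z'=s$ and $Y'=Y$. A transition $e$ corresponds to a path of solutions. Move $Z$ and then $Z'$ to $e_1$, and likewise to $e_2$. Change $Y_{j(s)}$ and then $Y'_{j(s)}$ to $w'$. Then move $Z$ and $Z'$ to $e_3$ and on to $s'$. So connected configurations have connected images. Starting from any solution, copying each unprimed variable to its twin leads to an image or to a point on one of these paths. So every CC of the solution graph contains an image.

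For injectivity, define $\conf(z,Y)=(z,Y)$ if $z\in\Sigma$. If $z\in\{e_1,e_2,e_3\}$, let $\conf(z,Y)$ have state $s$ and registers $Y$, with register $j(s)$ reset to $w$. By (i), in any solution the configurations $\conf(Z,Y)$ and $\conf(Z',Y)$ are equal or adjacent. Changing $Z$ leaves the second one fixed. Changing a primed variable leaves the first one fixed. By (ii), $Y_j$ can change only when $Z=e_2$ for a transition addressing $j$, and then the first one is again fixed. So the CC of $\conf(Z,Y)$ is constant along paths of solutions.
\end{proof}

\subsubsection{Surviving the Pruning}
\begin{proof}[Proof of Theorem \ref{thm:pspace}]
By \eqref{eq:L}, $L(r)$ is connected exactly when the intersection graph of the nonempty sets $K_S(r)$ is connected. Vertices of this graph have names of polynomial length, and adjacency is a smallest enclosing ball problem. So the problem is in PSPACE.

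For hardness, take a deterministic polynomial-space machine and an input. We build a register machine of polynomial size, with $\kappa=1$ and three phases.

The \emph{run} phase simulates the given machine and increments a counter after each step. The counter is long enough not to overflow in the true computation. On acceptance we enter the \emph{accept} phase, which cycles through the registers forever and sets each to zero. On rejection, an illegal move or an overflow we enter the \emph{restart} phase, which zeroes all registers and returns to the initial state.

The run phase ends from whichever configuration it starts. So every trajectory reaches either the unique cycle of the accept phase or the initial configuration. The configuration graph therefore has one CC if the input is accepted, and two otherwise.

Apply Lemmas \ref{lem:machine} and \ref{lem:geom}, taking $b=q$, $\gamma=1$ and the standard basis vectors as the $u_a$. Let $T=10^4m(q+1)$, $R=T^3$ and $d=T^4$. Round the points to rationals, and pad the sample so that $n\ge d$. Let $\lambda_0>\lambda_1$ be the density levels that correspond to $r_0$ and $r_1$. Then
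$$\frac{\lambda_0}{F_n}\ge\Bigl(\frac{R-m/R}{R+12m/R}\Bigr)^d\ge1-\frac{13md}{R^2}\ge0.998,\qquad
\frac{\lambda_1}{F_n}\le\Bigl(1+\frac1{40R}\Bigr)^{-d}\le0.002 .$$
Throughout $[\lambda_1,\lambda_0]$ the tree consists of one branch if the input is accepted, and of two disjoint branches otherwise. This proves the first claim.

Now let $\tilde\eps\in[0.01F_n,0.99F_n]$ and $\tilde\eps<\lambda\le F_n$. The level $\min\{\lambda,\lambda_0\}$ belongs to $[\lambda_1,\lambda_0]$ and is at least $\lambda-\tilde\eps$. So all CCs at level $\lambda$ that belong to one branch are identified, and each branch gives at most one leaf. If there are two branches, they remain distinct at level $\lambda_0$, because $\lambda_0-\tilde\eps>\lambda_1$.
\end{proof}

\subsubsection{Matching the Algorithm}
To match Theorem \ref{thm:upper} we must choose the points $u_a$ more economically. Packing them densely saves dimensions but shrinks the gap $r_1/r_0$. Balancing the two effects produces $H$.

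\begin{lemma}\label{lem:sim}
There are absolute constants $c_1,C_1>0$ such that the following holds for large $n$. Suppose $d\le n^{1/10}$, $1/\eps\le n^{1/10}$ and $H\ge C_1\ell$. Then there are $p$ and $\kappa$ with $c_1H\le p\kappa\le d\ell$ for which the following conversion can be done with $O(\ln n)$ bits of memory.

The input is a register machine with at most $n^{1/50}$ states and $p$ registers of $\kappa$ bits, together with two configurations. The output is a sample of $n$ points in $\R^d$, a value $k$, and a radius $r\le(1+\eps)\min r_k$. For each $r'\in[r,(1+\eps)r]$, the CCs of $L(r')$ correspond to those of the configuration graph as in Lemmas \ref{lem:geom} and \ref{lem:machine}. The two given configurations are represented by sample points.
\end{lemma}
\begin{proof}
Let $A=\ell/(\eps d)$, and set
$$h=\max\Bigl\{1,\Bigl\lfloor\frac{\log_2A}8\Bigr\rfloor\Bigr\},\qquad b=8\Bigl\lfloor\frac{\log_2n}{10h}\Bigr\rfloor,\qquad q=2^{hb/8},\qquad\gamma=4^{-h-2}.$$
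For large $n$ we have $h\le(\log_2n)/20$, so $n^{1/20}\le q\le n^{1/10}$.

There is a binary linear code of length $b$, dimension $b/8$ and minimum distance at least $b/4$ with a Toeplitz generator matrix. Indeed, a random Toeplitz matrix maps each nonzero message to a uniform word, and a uniform word has weight below $b/4$ with probability at most $e^{-b/8}<2^{-b/8}$. Exhaustive search finds such a matrix using $O(b)$ bits.

Use $h$ codewords as the binary digits of a vector in $\{0,\dots,2^h-1\}^b$. This gives $q$ vectors, any two of which differ in at least $b/4$ coordinates. Dividing by $2^h\lceil\sqrt b\rceil$ gives points $u_1,\dots,u_q$ in the unit ball with squared distances at least $\gamma$.

Let $m$ be the largest even integer not exceeding
$$m^*=\min\Bigl\{\frac d{2b},\ \frac{\gamma^2}{40000\,\eps}\Bigr\}.$$
We have $b=O(\ell/h)$, $h=\Omega(\ln(1+A))$ and $\gamma^2=\Omega(\min\{1,A^{-1/2}\})$. Therefore
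$$m^*\ell=\Omega\bigl(d\min\{h,A,\sqrt A\}\bigr)=\Omega\bigl(d\ln(1+A)\bigr)=\Omega(H).$$
For large $C_1$ this gives $m^*\ge8$. Take $p=m/2-1$ and $\kappa=\lfloor(\log_2n)/50\rfloor$. Then $c_1H\le p\kappa\le d\ell$ and $4|\Sigma|2^\kappa\le q$.

Apply Lemma \ref{lem:machine}, and then Lemma \ref{lem:geom} with $R=\gamma/(40\eps)$. The choice of $m$ ensures that $d\ge m(b+1)+1$ and $R\ge1000m/\gamma$. With $r=r_0$ we get $r_1\ge(1+\eps)r$ and $r/\min r_k\le1+14m/R^2\le1+\eps$. The sample has $O((mq)^4)=O(n^{4/5})$ points. Add the two points that represent the given configurations, and pad to $n$ points. Each coordinate is given by an explicit formula and is needed only to $O(\ln n)$ bits, so $O(\ln n)$ bits of memory suffice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $c$ small and $C$ large. For large $n$, both $H$ and $p\kappa$ are at most $n^{2c}$. So a fixed Turing machine with $p\kappa$ binary work cells, on an input of length at most $n^{1/200}$, is a register machine with at most $n^{1/50}$ states. We may assume that it has a unique accepting configuration, in which it halts. It accepts exactly when the initial and accepting configurations are in one CC. Lemma \ref{lem:sim} thus reduces acceptance to {\sc Merge}$(\eps)$.

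(a) Apply Lemma \ref{lem:sim} to a machine with one state and no transitions. This gives $2^{p\kappa}$ points of $L(r)$ in different CCs of $L((1+\eps)r)$.

(b) For inputs of length $N$ take $n=N^{200}$, and let $M(N)=p\kappa$. This function is computable in $O(\ln N)$ space and is at least $c_1C\ln n$. The space hierarchy theorem \cite{SHL65}, in its form for binary work tapes, gives an absolute constant $C_2$ and a language that can be decided with $M(N)$ cells but not with $M(N)/C_2$ cells for all large $N$. Suppose {\sc Merge}$(\eps)$ could be solved with $cH$ bits for all large $n$. Recomputing bits of the reduction on demand, we could decide the language with $O(cH+\ln n)=O((c+1/C)M(N))$ cells. For small $c$ and large $C$ this is a contradiction.

(c) Given a 3-CNF formula on $N$ variables, take the least large $n$ with $c_1H(n)\ge2N$. Then $H(n)\le4N/c_1$. The formula has length $O(N^3\ln N)\le n^{1/200}$, and exhaustive search decides it with $2N$ cells. The reduction takes time $n^{O(1)}\le e^{O(H/C)}$. An algorithm for {\sc Merge}$(\eps)$ with running time $e^{cH}$ would therefore decide 3-SAT in time $2^{O((c+1/C)N)}$. For small $c$ and large $C$ this contradicts (A.1).
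\end{proof}

\subsection{Clustering with an Accurate Estimate}\label{sec:stat}
Let $\bar f(x,r)$ be the average of $f$ over $B(x,r)$. We use the relative VC inequality for balls (see \cite{BBL04,CD10}). It says that if $0<\eta\le1$ and $k\ge C_0\eta^{-2}d\ln n$, then the following holds with probability at least $1-1/n$. Every ball of mass at least $(1+\eta)k/n$ contains $k$ sample points, and every ball of mass at most $(1-\eta)k/n$ contains fewer than $k$. On this event every $k$-NN ball has mass between these two values, that is,
\begin{equation}\label{eq:vc}
(1-\eta)f_n(x)\le\bar f(x,r_k(x))\le(1+\eta)f_n(x)\qquad\text{for all }x\in\R^d .
\end{equation}
So accuracy of $f_n$ means that $f$ is nearly unchanged by averaging over its $k$-NN balls. This forces $f$ to be spread over many such balls.

\begin{proof}[Proof of Theorem \ref{thm:stat}(a)]
Assume \eqref{eq:vc} and $\norm{f_n-f}_\infty\le\eta F$. The estimate $k/(nv_d\hat\rho^d)$ lies between $(1-\eta)\lambda_{f_n}$ and $\lambda_{f_n}$, so its error is at most $3\eta F$. Also
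$$H=\ell+d\ln(1+\ell/\eta)\le\ell+d\ln(d/\eta)+d\ln(1+\ell/d)\le2\ell+(1+a)\,d\ln d .$$
It remains to show that $d\ln d=O_a(\ln n)$. We may assume that $d$ is large, so that $\eta\le0.01$.

Let $W=\{f\ge F/2\}$, and define $r_*$ by $v_dr_*^d=k/(0.49\,nF)$. For $x\in W$ we have $r_*^d/3\le r_k(x)^d\le r_*^d$, and \eqref{eq:vc} gives $\bar f(x,r_k(x))\ge f(x)-2\eta F$.

Start a random walk at a point where $f\ge(1-\eta)F$. At each step move to a uniform point of the current $k$-NN ball, and stop on leaving $W$. After $j$ steps the expectation of $F-f$ is at most $(2j+1)\eta F$. Take $j=\lfloor d^{\min\{a,1/2\}}/12\rfloor$. By Markov's inequality, the walk is still in $W$ after $j$ steps with probability at least $1/2$.

By Stirling's formula, the density of each step is at most $C_3\sqrt d$ times the density of $N(0,(r_*^2/d)I)$, for an absolute constant $C_3$. Moreover $\vol(W)\le2/F\le nv_dr_*^d$, and $v_d\le(2\pi e/d)^{d/2}$. Hence
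$$\frac12\le(C_3\sqrt d)^j\,\vol(W)\Bigl(\frac d{2\pi jr_*^2}\Bigr)^{d/2}\le(C_3\sqrt d)^j\,n\,(e/j)^{d/2}.$$
Since $j\le\sqrt d$ and $\ln j=\Omega_a(\ln d)$, we get $\ln n=\Omega_a(d\ln d)$.
\end{proof}

\subsubsection{Hiding a Bridge}
Near invariance under averaging does not prevent thin features. In high dimension, a uniform step in a ball of radius $\sqrt d$ increases $\norm x^2/d$ by almost exactly one. A density can therefore live on separate concentric shells, with each shell reproduced by averaging the next one. We arrange that one shell contains a bridge exactly when a given formula is satisfiable.

Take a formula on $N$ variables as in (A.2). For a dimension $d$, let $q$ be the largest power of two not exceeding $(\ln d)^{1/4}$. Choose the least $d$ with $(d-2)\log_2q\ge N$. Then $N=\Theta(d\ln\ln d)$. Divide the variables into $d-2$ blocks of at most $\log_2q$ each, and index the assignments of a block by $0\le j<q$. The Fej\'er polynomials
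$$P_j(\theta)=\frac1{q^2}\Bigl|\sum_{l=0}^{q-1}e^{\mathrm il(\theta-2\pi j/q)}\Bigr|^2$$
are nonnegative, sum to one, and satisfy $P_j(2\pi j/q)=1$. Each has degree below $q$, and the absolute values of its Fourier coefficients sum to one.

For $x\in\R^d$, give block $i$ the assignment $j$ with probability $P_j(x_i)$, independently across blocks. Let $V(x)$ be the expected fraction of violated clauses. If the formula is satisfiable, $V$ vanishes for some choice of $(x_1,\dots,x_{d-2})\in[-\pi,\pi]^{d-2}$. In the other case of (A.2), $V\ge\gamma_0$ everywhere. A clause involves at most three blocks, and a block meets an $O(1/d)$ fraction of the clauses. Hence $V(x)=\sum_\omega c_\omega e^{\mathrm i\ip{\omega,x}}$, where
\begin{equation}\label{eq:fourier}
\norm\omega^2\le3q^2,\qquad\sum_\omega|c_\omega|\le q^3,\qquad\sum_{\omega:\,\omega_i\ne0}|c_\omega|=O(q^3/d)\ \text{ for each }i .
\end{equation}

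Averaging damps the Fourier coefficients, so we amplify them from one shell to the next. Put
$$V_s(x)=\sum_\omega c_\omega e^{s\norm\omega^2/2}e^{\mathrm i\ip{\omega,x}},\qquad t(x)=\frac{\norm x^2}d-16,\qquad\eta=\frac1{\ln\ln d},\qquad\delta=q^{-6}.$$
The functions $V_s$ are real, and $V_0=V$. With $\clip(u)=\min\{1,\max\{0,u\}\}$ and $t=t(x)$, define
$$g(x)=\clip(2-\eta t)\cdot\clip\Bigl(2-\frac{2\operatorname{dist}(t,\mathbb Z)}\delta\Bigr)\cdot\clip\Bigl(\frac{|x_d|}{\sqrt d}+\clip\Bigl(1-\frac{2V_t(x)}{\gamma_0}\Bigr)\Bigr).$$
This function is Lipschitz and is supported in the ball of radius $\sqrt{(16+2/\eta)d}$. Let $v=v_dd^{d/2}$ be the volume of a ball of radius $\sqrt d$. The next lemma is proved in the appendix.

\begin{lemma}[Invariance]\label{lem:inv}
For large $d$, every $x\in\R^d$ and every $r$ with $v/d\le v_dr^d\le vd$, the average of $g$ over $B(x,r)$ is within $2\eta$ of $g(x)$.
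\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:stat}(b)]
Let
$$K_\pm=\{x:|t(x)|\le\delta/2,\ \pm x_d\ge\sqrt d\}.$$
These sets are connected, and $g=1$ on them. Each slice with $\sqrt d\le|x_d|\le2\sqrt d$ fills at least half of a $(d-1)$-dimensional ball of radius at least $\sqrt{11d}$, because $\delta d\to\infty$. So $\vol(K_\pm)\ge2^dv$ for large $d$.

Let $f=g/\int g$, so that $F=1/\int g$. Let $k=d^3$, and let $n$ be any integer with $Fv/2\le k/n\le2Fv$. The family consists of all such triples, over all formulas. From the support of $g$ we get
$$\ln n=O(d\ln(1/\eta))=O(d\ln\ln\ln d)=o(N).$$
In particular $k\ge C_0\eta^{-2}d\ln n$ for large $d$. So \eqref{eq:vc} holds with probability tending to one.

\emph{The estimate is accurate.} Assume \eqref{eq:vc} and fix $x$. The $k$-NN ball at $x$ has volume at least $v/d$, since otherwise its mass would be below $(1-\eta)k/n$. If its volume is at most $vd$, then Lemma \ref{lem:inv} and \eqref{eq:vc} give $|f_n(x)-f(x)|\le4\eta F$. If its volume exceeds $vd$, then $f_n(x)\le2F/d$. The concentric ball of volume $vd$ has mass at most $2k/n$, so the average of $f$ on it is at most $4F/d$. By Lemma \ref{lem:inv}, $f(x)\le2\eta F+4F/d$. In all cases $|f_n(x)-f(x)|\le4\eta F$.

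\emph{The tree decides the formula.} Suppose the formula is satisfiable. Fix the first $d-2$ coordinates at a zero of $V$ in $[-\pi,\pi]^{d-2}$. Move $x_d$ from $-\sqrt d$ to $\sqrt d$, adjusting $x_{d-1}\ge0$ to keep $\norm x^2=16d$. This is possible because $\pi^2+1<16$. We have $g=1$ along this path, so $\lambda_f=F$ between $K_-$ and $K_+$.

In the other case, \eqref{eq:fourier} gives $V_t\ge V-O(q^5\delta)\ge\gamma_0/2$ whenever $|t|\le\delta$. A path from $K_-$ to $K_+$ meets either $\{|t|=\delta\}$ or $\{x_d=0,\ |t|\le\delta\}$. The function $g$ vanishes on both sets, so $\lambda_f=0$ between $K_-$ and $K_+$.

\emph{The reduction.} The sets $K_\pm$ fill at least an $\eta^{O(d)}$ fraction of the ball that supports $g$. Using uniform points of that ball, we can therefore estimate $\int g$ well enough to choose a valid $n$, and draw $n$ points from $f$ by rejection sampling. This takes time $2^{o(N)}$ and succeeds with probability tending to one. With probability tending to one the sample contains points $x_\pm\in K_\pm$, since $nF\vol(K_\pm)\ge2^{d-1}k$.

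Suppose $\hat\lambda$ estimates $\lambda_f$ with error less than $F/3$. As $\lambda_f(x_+,x_+)=F$, the formula is satisfiable exactly when $\hat\lambda(x_-,x_+)>\hat\lambda(x_+,x_+)/2$. Time polynomial in $n$ is $2^{o(N)}$, so a polynomial-time estimator would contradict (A.2).
\end{proof}

\appendix
\section*{Appendix}
\section{Proof of Lemma \ref{lem:core}}
Assume $r>0$, and start with any $y_1\in S$. Let $x_j$ be the weighted mean of $y_1,\dots,y_j$. If $S\not\subset B(x_j,(1+t)r)$, let $y_{j+1}\in S$ be a point outside this ball. Put $a_j=j(j+1)/2$. Then $x_{j+1}=(1-\sigma)x_j+\sigma y_{j+1}$, where $\sigma=2/(j+2)$ and $1-\sigma=a_j/a_{j+1}$. Therefore
$$\norm{x_{j+1}-c}^2=(1-\sigma)\norm{x_j-c}^2+\sigma\norm{y_{j+1}-c}^2-\sigma(1-\sigma)\norm{x_j-y_{j+1}}^2 .$$
Multiply by $a_{j+1}$ and use $\norm{x_j-y_{j+1}}^2\ge(1+2t)r^2$. This gives
$$a_{j+1}\norm{x_{j+1}-c}^2-a_j\norm{x_j-c}^2\le\frac{j+1}{j+2}\,(2-2tj)\,r^2\le\Bigl(2-\frac{4tj}3\Bigr)r^2 .$$
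If $x_1,\dots,x_J$ all fail, summing gives $0\le1+2J-\frac23tJ(J+1)$, and so $J<3/t$. Hence some $x=x_j$ with $j\le3/t+1$ satisfies $S\subset B(x,(1+t)r)$.

The center $c$ of the smallest enclosing ball is a convex combination of points of $S$ at distance exactly $r$ from $c$. Averaging $\norm{x-y}^2$ with these weights gives $r^2+\norm{x-c}^2\le(1+t)^2r^2$. Thus $\norm{x-c}^2\le3tr^2$. \qed

\section{Proof of Lemma \ref{lem:inv}}
The condition on $r$ gives $r^2=d+O(\ln d)$. Let $U$ be uniform on $B(0,r)$. If $\norm x>\sqrt{(16+2/\eta)d}+r$, then $g$ vanishes on $B(x,r)$. So we may assume that $|t|=O(1/\eta)$ on this ball. For $|s|=O(1/\eta)$ and all frequencies in \eqref{eq:fourier},
$$e^{s\norm\omega^2/2}\le e^{O(\sqrt{\ln d}\,\ln\ln d)}=d^{o(1)} .$$
Hence \eqref{eq:fourier} gives $|\partial_sV_s|\le d^{o(1)}$ and $\norm{\nabla V_s}\le d^{-1/2+o(1)}$. Write $Y\approx Y'$ if $\E|Y-Y'|\le d^{-1/2+o(1)}$, uniformly in $x$, $r$ and the formula.

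First, $\E\ip{x,U}^2=O(d/\eta)$ and $\E\bigl|\norm U^2-d\bigr|=O(\ln d)$. So
$$t(x+U)\approx t(x)+1,\qquad (x_d+U_d)/\sqrt d\approx x_d/\sqrt d .$$

Next let $s=t(x)+1$. The bound on $\partial_sV_s$ gives $V_{t(x+U)}(x+U)\approx V_s(x+U)$. The uniform distribution on $B(0,r)$ satisfies a Poincar\'e inequality with constant $O(r^2/d)=O(1)$. So the gradient bound gives $V_s(x+U)\approx\E V_s(x+U)$.

To compute this mean, couple $U$ with a standard Gaussian vector $Z$ that has the same direction $\Theta$, with lengths independent of $\Theta$. Then
$$\E|\ip{\omega,U-Z}|=\E\bigl|\norm U-\norm Z\bigr|\cdot\E|\ip{\omega,\Theta}|=O(\norm\omega/\sqrt d).$$
So $\E e^{\mathrm i\ip{\omega,U}}=e^{-\norm\omega^2/2}+O(q/\sqrt d)$. Summing over $\omega$ gives $\E V_s(x+U)\approx V_{s-1}(x)$. Altogether,
$$V_{t(x+U)}(x+U)\approx V_{t(x)}(x).$$

Finally, regard $g$ as a function of the three quantities $t$, $x_d/\sqrt d$ and $V_t(x)$. Its Lipschitz constant is $O(1/\delta)=d^{o(1)}$. When $t$ increases by exactly one and the other two quantities are fixed, $g$ changes by at most $\eta$. Hence $\E|g(x+U)-g(x)|\le\eta+d^{-1/2+o(1)}\le2\eta$ for large $d$. \qed

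\end{document}
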